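\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\HC}{\mathsf{HC}}

\begin{document}
\title{Estimating Causal Peer Influence in Homophilous Social Networks Is as
Hard as Detecting Hidden Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer influence can be separated from latent homophily by recovering the
communities of a network and controlling for them. We prove a converse: a
polynomial-time method that makes this separation, by any route, yields a
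polynomial-time detector of hidden communities. Consider two waves of behavior
on a homophilous stochastic block model with $n$ nodes, degrees of order $d$
growing as a power of $n$, and communities that each hold at least a fraction
$1/k$ of the nodes. The influence coefficient can be estimated at the oracle
rate $\sqrt{d/n}$ when $k\lesssim d/\log n$, and in polynomial time when
$k\lesssim\sqrt d$. We show that when $k\ge d^{1/2+\varepsilon}$, a
polynomial-time procedure that merely guesses the sign of the coefficient better
than a coin would detect communities polynomially far below the Kesten--Stigum
threshold. For $d=n^{1-o(1)}$ it would refute the planted clique conjecture.
Under these hardness conjectures, then, there is a wide regime, with both
exponents sharp, in which the data determine every node's community and the
causal effect, and yet no efficient estimator of that effect is consistent.
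\end{abstract}

\section{Introduction: The Cost of Separating Homophily from Influence}

Friends behave alike. Some of the resemblance may be influence, and some is
homophily, the tendency of similar people to become friends. Only the former
makes an intervention on one person spread to others, so much depends on telling
them apart. \citet{ST} showed that this generally cannot be done when the traits
behind the friendships are unobserved. \citet{MS} found a way around the
obstacle. If ties follow a latent community model, the network itself can reveal
those traits, and one can control for the estimated communities.

Their theorem on communities has two halves. The first is statistical: the bias
is of the order of the probability that some node is misclassified. The second
is computational: for a fixed number of communities of comparable size, a
polynomial-time algorithm makes that probability exponentially small. They leave
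aside growing numbers of communities. But the two halves come apart once
communities are small relative to the network. There are then block models whose
communities can be found exactly by exhaustive search, and by no known efficient
method \citep{CX}.

This need not be bad news for the study of influence. The communities are a
nuisance, and the target is a single number. Some facts about a block model can
be learned quickly even when its communities cannot; counting triangles, for
instance, can reveal their presence far below the threshold for recovery
\citep{CMSW}. Instruments and negative controls aim to remove confounding
without estimating the confounder at all \citep{ET}. One might therefore hope
that whenever the network contains enough information to identify influence,
some practical estimator can extract it.

In this paper we show that, under standard hardness conjectures, this hope
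fails, and we find where it fails. Let degrees be of order $d$, and let every
community hold at least a fraction $1/k$ of the $n$ nodes, so that everyone has
at least about $d/k$ friends in their own community. There are three regimes.

\begin{center}
\begin{tabular}{ll}
\hline
$k\le c\sqrt d$ & error $\sqrt{d/n}$, in polynomial time\\[3pt]
$d^{1/2+\varepsilon}\le k\le cd/\log n$ & error $\sqrt{d/n}$, by exhaustive search, but\\
 & no efficient estimator is consistent\\[3pt]
$k\ge 20d$ & no estimator is consistent\\
\hline
\end{tabular}
\end{center}

Our main result is the negative statement in the middle row. It comes from an
unconditional reduction, which turns any efficient test for influence into an
efficient test for hidden communities below the Kesten--Stigum threshold. For
nearly dense networks it also gives a test for planted cliques. Nothing is
assumed about how the test for influence works. We know of no earlier
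computational lower bound for the estimation of peer effects.

Section \ref{sec:setting} describes the model and the hardness conjectures.
Section \ref{sec:results} states the results, and Section \ref{sec:discussion}
compares them with earlier work and lists their limits. All proofs are collected
in Section \ref{sec:proofs}.

\section{Setting and Assumptions}
\label{sec:setting}

Node $i\in\{1,\dots,n\}$ belongs to an unobserved community $\sigma(i)$, and
$V_a$ denotes the set of members of community $a$. We observe an undirected
network $A$ without loops, whose ties are independent with
$\Pr(A_{ij}=1)=w_{\sigma(i)\sigma(j)}$. We also observe a baseline behavior
$y_i$, which we treat as fixed, and a follow-up behavior
\begin{equation}
Y_i=\alpha y_i+\beta S_i+\gamma_{\sigma(i)}+\epsilon_i,\qquad
S_i=\frac{\sum_jA_{ij}y_j}{\sum_jA_{ij}},
\label{eq:sem}
\end{equation}
with $S_i=0$ at isolated nodes. The $\epsilon_i$ are independent standard
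normals, independent of $A$. This is one step of the structural equation of
\citet{MS}, and $\beta$ is the influence coefficient.

Fix a constant $M\ge5$. For integers $d$ and $k$, put $\rho=d/n$ and let
$\M(n,d,k)$ consist of the models in which
\begin{enumerate}
\item[(A1)] every community has at least $n/k$ members;
\item[(A2)] $\rho/M\le w_{ab}\le M\rho$ for all $a,b$;
\item[(A3)] $w_{aa}+w_{bb}-2w_{ab}\ge\rho/M$ for all $a\ne b$;
\item[(A4)] $y\in[-1,1]^n$ has empirical variance at least $1/M$.
\end{enumerate}
The number of communities, $\sigma$, $w$, $\alpha$, $\beta$ and $\gamma$ are
unknown parameters. Throughout,
\[
d=n^{\theta+o(1)}\ \text{ for a fixed }\theta\in(0,1],\qquad d=o(n).
\]
Consistency and rates are meant uniformly over $\M(n,d,k)$.

\subsection{Discussion of the Setting}

Assumption (A3) expresses homophily: any two communities have, on average, a
higher density of ties within than between them. Assumptions (A2) and (A4)
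ensure that members of one community differ somewhat in their exposure $S_i$.
Treating $\sigma$ as a parameter follows the minimax theory of community
detection \citep{ZZ,GMZZ}. We exclude $d\asymp n$ because exposures then vary so
little that two waves do not determine $\beta$, even when $\sigma$ is known
\citep[cf.][]{HL}.

A procedure is \textbf{efficient} if it runs in randomized polynomial time,
reading real inputs to $O(\log n)$ bits. Size parameters are assumed to be
efficiently computable. Rounding in the simulations below changes probabilities
by less than any prescribed power of $n$, and we ignore it.

Our lower bounds concern a task much easier than estimation. Given fixed
rationals $\beta_0\ne\beta_1$, call a test $T$ \textbf{informative} if, for some
constant $a>0$ and all large $n$,
\begin{equation}
\sup_{\M(n,d,k):\,\beta=\beta_0}\Pr(T=1)
+\sup_{\M(n,d,k):\,\beta=\beta_1}\Pr(T=0)\le1-a .
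\label{eq:informative}
\end{equation}
A coin toss achieves this with $a=0$. A consistent estimator gives an
informative test for every such pair. The pair $(0,1)$ asks whether there is any
influence, and the pair $(-1,1)$ asks for its sign.

\subsection{The Hidden Communities Problem}
\label{sec:hidden}

Let $\ER(N,\rho)$ be the Erd\H{o}s--R\'enyi graph. To draw a graph $B$ from
$\HC(N,s,\rho)$, choose $s$ of the $N$ nodes uniformly, give them independent
fair signs $v_i=\pm1$, set $v_i=0$ elsewhere, and draw ties independently with
\begin{equation}
\Pr(B_{ij}=1\mid v)=\rho\,(1+v_iv_j/2).
\label{eq:hc}
\end{equation}
This hides two small communities without changing any expected degree. It is a
version of the subgraph stochastic block model of \citet{BBH}. The communities
contribute an eigenvalue of about $\rho s/2$, against noise of order
$\sqrt{N\rho}$, so the Kesten--Stigum threshold lies at $s^2\rho/N\asymp1$.
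Below that threshold efficient algorithms are expected to fail \citep{DKMZ,HSt}.
We need this only with a polynomial margin. Say that a test \emph{distinguishes}
two laws if both of its error probabilities tend to zero.

\medskip\noindent\textbf{Kesten--Stigum conjecture (for $\HC$).}
\emph{For every $c>0$, no efficient test distinguishes $\HC(N,s,\rho)$ from
$\ER(N,\rho)$ along a sequence with $N\to\infty$, $\rho\le1/2$ and
$s^2\rho/N\le N^{-c}$.}

\medskip\noindent\textbf{Planted clique conjecture.}
\emph{For every $c>0$, no efficient test distinguishes $\ER(N,1/2)$ from the
same graph with a clique added on $s$ random nodes, along a sequence with
$N\to\infty$ and $s\le N^{1/2-c}$.}
\medskip

When $\rho=N^{-o(1)}$, the second conjecture implies the first (see the proof of
Corollary \ref{cor}). For polynomially small $\rho$, the first has the usual
support from low-degree polynomials.\footnote{Under $\HC$, the orthonormal
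Fourier character of a graph with $j$ non-isolated vertices and $l$ edges has
mean zero unless all its degrees are even. In that case $l\ge j$, and the
squared mean is at most $(s/N)^{2j}\rho^l$. The sum over nonempty graphs with at
most $D$ edges is thus at most $\sum_{3\le j\le l\le D}(s^2/N)^j(D^2\rho)^l$,
which tends to zero when $D$ is a small enough power of $N$.}

\section{Control of Confounding and Its Limits}
\label{sec:results}

\subsection{Control by Recovering the Communities}

The benchmark is least squares with the true communities as controls. Let $Q$ be
the residual sum of squares from regressing $S$ on $y$ and the community
indicators. Given $A$ with $Q>0$, this oracle estimate of $\beta$ is normal with
mean $\beta$ and variance $1/Q$.

\begin{lemma}\label{lem:oracle}
If $k=o(n)$, then $Q\asymp n/d$ with probability tending to one. Even when
$\sigma$ and $w$ are known, no estimator has error $o_P(\sqrt{d/n})$.
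\end{lemma}

To match the oracle it is enough to recover the communities. For planted
partitions the thresholds in the next lemma are known \citep{CX}. We give proofs
because our class has unequal sizes and unknown affinities.

\begin{lemma}\label{lem:recover}
There is a constant $c=c(M)>0$ such that, for large $n$:
\begin{enumerate}
\item[(a)] if $k\le cd/\log n$, exhaustive search recovers the partition exactly,
with error probability at most $e^{-cd/k}$;
\item[(b)] if $k\le c\sqrt d$, an efficient algorithm recovers it exactly, with
error probability $o(1)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose $k\le cd/\log n$. Let $\hat\beta$ and $\hat Q$ be computed with the
recovered communities in place of the true ones. Then
$\hat Q^{1/2}(\hat\beta-\beta)$ is asymptotically standard normal and
$\hat\beta-\beta=O_P(\sqrt{d/n})$. If $k\le c\sqrt d$, the estimator is
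computable in polynomial time.
\end{theorem}

\subsection{Homophily That Imitates Influence}
\label{sec:construction}

An average over $d$ friends fluctuates by about $d^{-1/2}$, so influence
perturbs the joint law of a node's ties and behavior by only that much. We show
first that a minority making up slightly more than a fraction $d^{-1/2}$ of the
population can reproduce the perturbation through homophily alone. The imitation
must be very accurate, because an analyst sees $n$ nodes.

Fix a rational $\beta\neq0$ and $\varepsilon\in(0,1/10)$. Put
\[
h=d^{-\varepsilon/4},\qquad \phi=h^{-3}d^{-1/2},\qquad \G=\{0,1,\dots,L\}^3,
\]
where $L$ is a constant such that $h^L\le n^{-3}$ for large $n$. Let $y_i=1$ for
$i\le n/2$ and $y_i=-1$ otherwise. Let $p_{ij}=2\rho$ if $y_i=y_j$ and
$p_{ij}=\rho$ otherwise. Set
$\bar S_i=\sum_{j\ne i}p_{ij}y_j/\sum_{j\ne i}p_{ij}$, which depends only on
$y_i$.

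Each node has a \emph{type} $g_i=(g_i^+,g_i^-,g_i^Y)\in\G$. The three
coordinates slightly raise its propensity to befriend nodes with $y=1$, its
propensity to befriend nodes with $y=-1$, and its later behavior. Under
hypothesis $\omega\in\{0,1\}$, ties have probabilities $P_{ij}$ and
\begin{align}
\logit P_{ij}&=\logit p_{ij}+t_{ij},\qquad
t_{ij}=\frac{h}{\sqrt d}\bigl(g_i^{y_j}+g_j^{y_i}\bigr),\label{eq:ties}\\
Y_i&=\omega\beta(S_i-\bar S_i)+hg_i^Y+\epsilon_i .\label{eq:behavior}
\end{align}
The types are drawn from the prior
\begin{equation}
\Pr(g_1,\dots,g_n)\propto e^{\Psi}\prod_i\nu_{\omega,y_i}(g_i),\qquad
\Psi=\sum_{i<j}\psi_{ij}(t_{ij})+\frac12\sum_i(hg_i^Y)^2,
\label{eq:prior}
\end{equation}
where $\psi_{ij}(t)=\log(1-p_{ij}+p_{ij}e^t)-p_{ij}t$. The factor $e^\Psi$
cancels the normalizing constant of the likelihood. As a result the marginal
likelihood is a product over nodes, although every tie involves two of them.

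\begin{lemma}\label{lem:mimic}
There are efficiently computable weights, with $\nu_{\omega,y}(0)=1+o(1)$ and
$\nu_{\omega,y}(g)=(1+o(1))\phi$ for $g\ne0$, such that the laws of $(A,Y)$ under
$\omega=0$ and $\omega=1$ are at total variation distance $o(1)$.
\end{lemma}

So far this is ordinary confounding: the types violate (A3), and the network
does not reveal them. We now make them recoverable. Suppose
$d^{1/2+\varepsilon}\le k\le n^{1-\varepsilon}$, and put
\begin{equation}
r=\lfloor\phi k/5\rfloor,\qquad \pi=\frac\phi r=\frac{5+o(1)}k,\qquad
m=r(|\G|-1)\asymp\frac{k}{h^3\sqrt d}.
\label{eq:clubs}
\end{equation}
Reserve $r$ \emph{clubs} for each nonzero type, and number the clubs
$1,\dots,m$. Every node of nonzero type joins one of the clubs for its type,
uniformly at random, and receives an independent fair sign $v_i$. To \emph{mark}
a club is to change the tie probability of every pair of its members to
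$P_{ij}+\rho v_iv_j/4$. Behavior still follows \eqref{eq:behavior}. Let
$H_{\omega,\ell}$ be the law of $(A,Y)$ when clubs $1,\dots,\ell$ are marked.
Lemma \ref{lem:mimic} says that $\TV(H_{0,0},H_{1,0})\to0$.

\begin{lemma}\label{lem:class}
Mark all the clubs, and group nodes into communities by baseline behavior, club
and sign. With probability tending to one, the resulting model belongs to
$\M(n,d,k)$. It has $4m+2$ communities and influence coefficient $\omega\beta$.
\end{lemma}

\subsection{From Influence Back to Communities}

An informative test must tell $H_{0,m}$ from $H_{1,m}$, and it cannot tell
$H_{0,0}$ from $H_{1,0}$. It must therefore react to the marking of some club.
To exploit this we let the hidden nodes of an $\HC$ graph play the part of that
club. The difficulty is that club membership also affects behavior and other
ties, which we must simulate without knowing who the hidden nodes are.

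Write $\HC^*(n,q,\rho)$ for the version of \eqref{eq:hc} in which the $v_i$ are
independent and symmetric, with $\Pr(v_i\ne0)=q$.

\begin{lemma}\label{lem:embed}
Let $2\pi\le q\le1$. For each $\omega$ and each $1\le\ell\le m$ there is an
efficient randomized map $\Phi_{\omega,\ell}$ from $n$-node graphs to data
$(A,Y)$ which, up to total variation error $n^{-2}$, sends $\ER(n,\rho)$ to
$H_{\omega,\ell-1}$ and $\HC^*(n,q,\rho)$ to $H_{\omega,\ell}$.
\end{lemma}

This gives a detector with an advantage of order only $1/m$. We amplify it by
running it on random subgraphs of a larger network, an idea that \citet{HS}
used for planted cliques.

\begin{lemma}\label{lem:amplify}
Suppose an efficient test accepts $\HC^*(n,s/N,\rho)$ with probability greater by
at least $\Delta$ than it accepts $\ER(n,\rho)$, where $N\le n^{O(1)}$ and
$(n\log n)/N=o(\Delta)$. Then an efficient test distinguishes $\HC(N,s,\rho)$
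from $\ER(N,\rho)$.
\end{lemma}

Passing to the larger network multiplies the signal-to-noise ratio $d/k^2$ by
about $m\approx k/\sqrt d$. The product is about $\sqrt d/k$, which is still
small in the whole range $k\gg\sqrt d$. This is why the reduction loses nothing
in the exponent.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and let $k\ge d^{1/2+\varepsilon}$. Suppose that for some
$\beta_0\ne\beta_1$ there is an efficient informative test on $\M(n,d,k)$. Then
there are a constant $c>0$ and sequences $N\ge n$ and $s$, with
$s^2\rho/N\le N^{-c}$, such that an efficient test distinguishes $\HC(N,s,\rho)$
from $\ER(N,\rho)$. If $k\ge n^{1+\varepsilon}/\sqrt d$, one can also arrange
that $s\le N^{1/2-c}$.
\end{theorem}

\begin{corollary}\label{cor}
No efficient test on $\M(n,d,k)$ is informative, and so no efficient estimator
of $\beta$ is consistent, in either of the following cases:
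\begin{enumerate}
\item[(a)] $k\ge d^{1/2+\varepsilon}$ and the Kesten--Stigum conjecture holds;
\item[(b)] $k\ge n^{1+\varepsilon}/\sqrt d$ and the planted clique conjecture holds.
\end{enumerate}
\end{corollary}

Part (a) matches the exponent in Theorem \ref{thm:upper} for every $\theta$.
Part (b) matches it for $\theta=1$, and it separates statistical from efficient
estimation for every $\theta>2/3$.

\emph{Note:} The conclusion is unchanged if the test is told the number of
communities, the affinity matrix (which is the same under both hypotheses), and
the coefficients under each hypothesis. Nor are many communities needed. For
small $\varepsilon$ and $k=\lceil d^{1/2+\varepsilon}\rceil$, the hard models
have $o(d^{2\varepsilon})$ of them. Exhaustive search classifies all their nodes
correctly except with probability $\exp(-\Omega(d^{1/2-\varepsilon}))$.

Finally, when the clubs are small enough their marks cannot be detected by any
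means. The same construction then shows that the statistical condition in
Theorem \ref{thm:upper} is sharp up to its logarithm.

\begin{theorem}\label{thm:info}
If $\theta<1$ and $k\ge20d$, no test on $\M(n,d,k)$ is informative, whatever its
running time.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Roughly speaking, influence can be separated from homophily once everyone has
more than about $\log n$ friends in their own community. Doing so efficiently,
with a guarantee over all homophilous block models, takes about $\sqrt d$ such
friends. At that point spectral clustering already finds the communities. Thus,
under the Kesten--Stigum conjecture and up to a factor $d^\varepsilon$, no
efficient method is consistent over a wider range of $k$ than the two-step
strategy of \citet{MS}.

Work building on that strategy has supplied limit theory for estimated
embeddings \citep{NWP,CP,HL26}, including embeddings of growing dimension.
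Related methods use the network to build control functions \citep{JM,Auerbach}.
These results give sufficient conditions for particular estimators. The negative
results of \citet{ST} and \citet{HL} concern a lack of information, through
non-identification or collinearity. Neither problem is present in our middle
regime. Negative controls \citep{ET} do not avoid the barrier if they are
efficiently computed from $(A,y,Y)$, although further measurements might.

Reductions from planted clique to statistical problems go back to \citet{BR}.
For block models, the computational lower bounds closest to ours concern the
detection or recovery of communities \citep{BBH,CMSW} and the estimation of the
whole matrix of tie probabilities \citep{LG}. They do not imply hardness for one
regression coefficient. Lemmas \ref{lem:mimic} and \ref{lem:embed} supply the
missing link, and they draw on older ideas. The former is a discrete, high-order
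relative of the non-identification of Gaussian errors-in-variables models
\citep{Reiersol}, proved by matching mixtures in the manner of \citet{LNS}. The
latter combines the Hubbard--Stratonovich transformation \citep[as in][]{BB}
with the resampling of vertices \citep[as in][]{NR}.

The results have the following limits.
\begin{enumerate}
\item Corollary \ref{cor} is conditional. Some assumption is unavoidable, since
the search in Lemma \ref{lem:recover}(a) would be efficient if
$\mathrm P=\mathrm{NP}$. We do not obtain the sharp exponent from planted clique
alone when $\theta<1$.
\item The bounds are worst-case. Our hard models have two large communities and
a number of small ones, and baseline behavior is constant within each community,
as when people choose friends partly for that behavior. We have not proved
hardness for communities of equal size, or when the baseline is known to contain
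individual noise that plays no part in forming ties.
\item There are two waves. With more waves, community effects that are constant
in time can be removed by differencing.
\item Degrees grow as a power of $n$, and the window between $c\sqrt d$ and
$d^{1/2+\varepsilon}$ remains open.
\end{enumerate}

Arguments for controlling for latent traits often rest on the premise that the
network encodes those traits. That premise can hold exactly and still not give a
usable estimator. Small groups that are hard to find can confound a study as
thoroughly as groups that leave no trace in the network.

\section{Proofs}
\label{sec:proofs}

Implied constants may depend on $M,\theta,\varepsilon$ and $\beta$, except in the
first two proofs, where they depend only on $M$ and on the constant $\eta$
wherever a tail bound is taken. We take $n$ to be large.

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $d_i=\sum_jw_{\sigma(i)\sigma(j)}\asymp d$ and
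$\mu_i=\sum_jw_{\sigma(i)\sigma(j)}y_j/d_i$, with sums over all $j$. Both are
constant on communities. Put
\[
\zeta_i=d_i^{-1}\sum_{j\ne i}(A_{ij}-\E A_{ij})(y_j-\mu_i).
\]
By Bernstein's inequality, except with probability $O(n^{-2})$ every degree is
$(1+o(1))d_i$. On that event $S_i-\mu_i=(1+o(1))\zeta_i+O(1/n)$, uniformly in $i$.

By (A2) and (A4), $\E\zeta_i^2\asymp1/d$ and $\E\zeta_i^4=O(d^{-2})$. For
$i\ne j$, the sums $\zeta_i$ and $\zeta_j$ share only the variable $A_{ij}$, so
$\Cov(\zeta_i,\zeta_j)=O(\rho/d^2)$ and $\Cov(\zeta_i^2,\zeta_j^2)=O(\rho/d^4)$.
Hence $\|\zeta\|^2$ has mean of order $n/d$ and variance $O(n/d^2)$, and the
covariance matrix of $\zeta$ has norm $O(1/d)$. The controls span a fixed space
of dimension at most $k+1$ that contains $\mu$. The projection of $\zeta$ on this
space has expected squared length $O(k/d)=o(n/d)$. So $Q\asymp n/d$ with
probability tending to one.

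For the second claim, replace $\beta$ by $\beta+b$ and $\gamma_{\sigma(i)}$ by
$\gamma_{\sigma(i)}-b\mu_i$. The Kullback--Leibler divergence between the two
models is $\frac12b^2\E\|S-\mu\|^2=O(b^2n/d)$. Take $b$ to be a small multiple of
$\sqrt{d/n}$ and apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recover}]
Put $n_0=\lceil n/k\rceil$ and $\kappa=\rho/M$, and let $\eta>0$ be a constant,
small in terms of $M$. For sets of nodes write
$A(T,T')=\sum_{i\in T,j\in T'}A_{ij}$ and
$w(T,T')=\sum_{i\in T,j\in T'}w_{\sigma(i)\sigma(j)}$.

\medskip\noindent\underline{Part (a).}
Consider the event that, for all nonempty $T,T'$, all $i$ and all $a$,
\begin{align}
|A(T,T')-w(T,T')|&\le\eta\rho|T||T'|+\eta^2\rho n_0(|T|+|T'|),\label{eq:sets}\\
|A(i,V_a)-w(i,V_a)|&\le\eta\rho|V_a|.\label{eq:nodes}
\end{align}
By Bernstein's inequality, a given instance of \eqref{eq:sets} fails with
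probability at most $2\exp(-c'\rho n_0(|T|+|T'|))$, and one of \eqref{eq:nodes}
with probability at most $2\exp(-c'\rho n_0)$. (The diagonal terms of $w(T,T')$
are negligible because $n_0\to\infty$.) There are at most $n^{|T|+|T'|}$ pairs of
sets of given sizes, and $\rho n_0\ge d/k\ge c^{-1}\log n$. For small $c$, the
event therefore has probability at least $1-e^{-cd/k}$. Assume that it holds.

The algorithm removes one community at a time. Suppose that the set $V$ of
remaining nodes is a union of communities. Let $\hat w$ be the maximum of
$A(T,T)/n_0^2$ over $T\subseteq V$ with $|T|=n_0$. Call $T\subseteq V$
\emph{admissible} if $|T|\ge n_0$ and
\[
\frac{A(i,T)}{|T|}\ge\hat w-3\eta\rho\ \ (i\in T),\qquad
\frac{A(i,T)}{|T|}\le\hat w-\frac\kappa4\ \ (i\in V\setminus T).
\]
The algorithm outputs and removes any admissible set. We show that one exists and
that every admissible set is a community.

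Let $w^*$ be the largest $w_{aa}$ among the communities in $V$. By (A3),
$w_{ab}\le w^*-\kappa/2$ for $a\neq b$. If $T$ has community proportions $x_a$,
then
\begin{equation}
\frac{w(T,T)}{|T|^2}\le\sum_ax_aw_{aa}-\frac\kappa2\Bigl(1-\sum_ax_a^2\Bigr).
\label{eq:mix}
\end{equation}
With \eqref{eq:sets} this gives $|\hat w-w^*|\le2\eta\rho$. By \eqref{eq:nodes},
a community attaining $w^*$ is then admissible.

Conversely, let $T$ be admissible. Then $w(T,T)/|T|^2\ge w^*-7\eta\rho$. By
\eqref{eq:mix}, some community $a$ has $x_a=1-O(\eta)$ and
$w_{aa}=w^*-O(\eta\rho)$. So $w(i,T)/|T|$ equals $w^*-O(\eta\rho)$ for
$i\in V_a$, and is at most $w^*-\kappa/2+O(\eta\rho)$ for the other $i\in V$.
For both $T'=T\setminus V_a$ and $T'=V_a\setminus T$, admissibility now implies
\[
|A(T',T)-w(T',T)|\ge\kappa|T'||T|/5 .
\]
By \eqref{eq:sets}, the symmetric difference $U$ of $T$ and $V_a$ has size
$O(\eta^2n_0)$. For $i\in U$, admissibility and \eqref{eq:nodes} give
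$A(i,U)\ge|A(i,T)-A(i,V_a)|\ge\kappa n_0/5$. Summing over $i$ and using
\eqref{eq:sets} once more,
\[
\kappa n_0|U|/5\le A(U,U)=O(\eta^2\rho n_0|U|).
\]
For small $\eta$ this forces $U=\emptyset$.

\medskip\noindent\underline{Part (b).}
We use spectral projection with sample splitting, after \citet{McSherry} and
\citet{Vu}. To decide whether $\sigma(i)=\sigma(j)$, split the other nodes at
random into three sets $T_1,T_2,T_3$. Except with probability
$e^{-\Omega(\sqrt n)}$, each set contains at least $n_0/4$ members of every
community. Let $p_a=(w_{a\sigma(l)})_{l\in T_3}$ and $\tau^2=n_0\kappa^2/800$. By
(A3), $\|p_a-p_b\|\ge10\tau$ for $a\ne b$.

Let $X$ be the $T_1\times T_3$ block of $A$, and let $\Pi$ project onto its top
$k$ right singular vectors. For independent ties with probabilities at most
$M\rho$ and $d\ge\log n$, we have $\|A-\E A\|=O(\sqrt d)$ with probability at
least $1-n^{-3}$ \citep[Theorem 5.2]{LR}. Since $\E X$ has rank at most $k$, it
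follows that $\|X(I-\Pi)\|$ and $\|(\E X)(I-\Pi)\|$ are $O(\sqrt d)$. The row
$p_a$ occurs at least $n_0/4$ times in $\E X$, so
\[
\|(I-\Pi)p_a\|^2=O(d/n_0)=O(k^2/d)\,\tau^2 .
\]
For small $c$, the centers $\Pi p_a$ are therefore at least $8\tau$ apart.

Given $\Pi$, the points $x_u=\Pi(A_{ul})_{l\in T_3}$, for $u\in T_2$, are
independent. They have means $\Pi p_{\sigma(u)}$ and covariances at most
$M\rho\Pi$. By Markov's inequality, $x_u$ is farther than $\tau$ from its own
center with probability $O(k\rho/\tau^2)=O(k^2/d)$. By Chebyshev's inequality
along the line joining two centers, $x_u$ is within $3\tau$ of a given other
center with probability $O(\rho/\tau^2)=O(k/d)$. The expected number of such
intruders at one center is $O(nk/d)=O(k^2/d)\,n_0$.

Take $c$ small and apply Chernoff's bound. Except with probability
$e^{-\Omega(\sqrt n)}$, every center has at least $n_0/8$ of its own points
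within distance $\tau$ and at most $\eta n_0$ other points within distance
$3\tau$. List all the sets $T=\{u':\|x_{u'}-x_u\|\le2\tau\}$, $u\in T_2$, that
have size at least $n_0/8$. For each community, some listed set draws at least a
fraction $1-8\eta$ of its members from that community.

Declare $\sigma(i)=\sigma(j)$ if $|A(i,T)-A(j,T)|\le\kappa|T|/4$ for every listed
$T$. The list is independent of the ties of $i$ and $j$. So, except with
probability $e^{-\Omega(\sqrt d)}$, all these counts are within $\kappa|T|/20$ of
their means. If $\sigma(i)=\sigma(j)$, the means agree. If
$\sigma(i)=a\ne b=\sigma(j)$, then $w_{aa}-w_{ab}$ or $w_{bb}-w_{ab}$ is at least
$\kappa/2$, and on the corresponding listed set the means differ by at least
$0.4\kappa|T|$. The decision is correct in both cases. A union bound over the
pairs $i,j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
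By Lemma \ref{lem:recover}, $\hat\beta$ and $\hat Q$ equal their oracle versions
with probability tending to one. Apply Lemma \ref{lem:oracle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mimic}]
\underline{Step 1: The likelihood factorizes.}
As a reference law, take independent ties with probabilities $p_{ij}$ and
independent standard normal $Y_i$. For a node $i$ with $y_i=y$, let
$\mu_y^\pm\asymp d$ be its expected number of neighbors with baseline $\pm1$
under this law. Define $z_i=(z_i^+,z_i^-,z_i^Y)$ by
\[
z_i^\pm=d^{-1/2}\Bigl(\sum_{j:\,y_j=\pm1}A_{ij}-\mu_y^\pm\Bigr),\qquad z_i^Y=Y_i .
\]
Let $\mathcal E$ be the event that $\|z_i\|_\infty\le\log n$ for all $i$. Given
the types, under either hypothesis, $z_i^\pm$ has mean $O(h)$ and variance
$O(1)$, and $Y_i-\epsilon_i$ is bounded. Bernstein's inequality and the Gaussian
tail bound give $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have
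$S_i-\bar S_i=R_{y_i}(z_i)$, where
\[
R_y(z)=\frac{\mu_y^+-\mu_y^-+\sqrt d\,(z^+-z^-)}{\mu_y^++\mu_y^-+\sqrt d\,(z^++z^-)}
-\frac{\mu_y^+-\mu_y^-}{\mu_y^++\mu_y^-}.
\]
Put
\[
F_{y,g}(z)=\exp\bigl\{\beta R_y(z)(z^Y-hg^Y)-\tfrac12\beta^2R_y(z)^2\bigr\}.
\]
Note that $\sum_{i<j}t_{ij}(A_{ij}-p_{ij})=h\sum_i(g_i^+z_i^++g_i^-z_i^-)$. So,
given the types, the density of \eqref{eq:ties}--\eqref{eq:behavior} with respect
to the reference law is, on $\mathcal E$,
\[
e^{-\Psi}\prod_ie^{hg_i\cdot z_i}F_{y_i,g_i}(z_i)^\omega .
\]
After averaging over \eqref{eq:prior}, it is a constant multiple of
\begin{equation}
\prod_i\ \sum_{g\in\G}\nu_{\omega,y_i}(g)\,e^{hg\cdot z_i}F_{y_i,g}(z_i)^\omega .
\label{eq:product}
\end{equation}

\underline{Step 2: The factors can be matched.}
Change variables coordinatewise to $u=e^{hz}-1$, so that $e^{hg\cdot z}=(1+u)^g$
in multi-index notation. On the complex polydisc $\|u\|_\infty\le1/2$, the point
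$z=h^{-1}\log(1+u)$ has $\|z\|_\infty\le1/h=o(\sqrt d)$. There $R_y$ is analytic
and $O(1/(h\sqrt d))$. Hence $(1+u)^g(F_{y,g}-1)$ is analytic and
$O(1/(h^2\sqrt d))=O(h\phi)$.

By Cauchy's estimates, the Taylor polynomial of this function of total degree $L$
has coefficients $O(h\phi)$, which are real. The remainder is
$O(\|u\|_\infty^{L+1})$ for $\|u\|_\infty\le1/4$. Every monomial of degree at
most $L$ is a fixed linear combination of the $(1+u)^{g'}$, $g'\in\G$. If
$\|z\|_\infty\le\log n$, then $\|u\|_\infty\le2h\log n$. For such $z$, the choice
of $L$ gives
\[
e^{hg\cdot z}F_{y,g}(z)=e^{hg\cdot z}+\sum_{g'\in\G}c_{y,g,g'}\,e^{hg'\cdot z}+O(n^{-2}),
\qquad c_{y,g,g'}=O(h\phi).
\]
There are boundedly many coefficients, and they are explicit. Set
$\nu_{1,y}(0)=1$, set $\nu_{1,y}(g)=\phi$ for $g\ne0$, and let
\[
\nu_{0,y}(g')=\nu_{1,y}(g')+\sum_g\nu_{1,y}(g)\,c_{y,g,g'}=(1+O(h))\,\nu_{1,y}(g').
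\]
These weights are positive. On $\mathcal E$, the $i$th factors of
\eqref{eq:product} for $\omega=0$ and $\omega=1$ differ by $O(n^{-2})$, and the
former is at least $\nu_{0,y_i}(0)\ge1/2$. So the ratio of the two densities on
$\mathcal E$ is $C_n(1+O(1/n))$ for some constant $C_n$. Both laws give
$\mathcal E$ probability $1-o(1)$. Therefore $C_n\to1$, and the total variation
distance tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
Since $\psi_{ij}(t)=O(\rho t^2)$ for $|t|\le1$, changing one type changes $\Psi$
by $O(h^2)$. So, whatever the types, clubs and signs of the other nodes, node $i$
has a given club and sign with conditional probability $(1+o(1))\pi/2$. The size
of each of the $4m$ small communities thus stochastically dominates a binomial
variable with mean $(5/4-o(1))n/k$. As $n/k\ge n^\varepsilon$, Chernoff's bound
gives (A1) for all of them at once. The two communities of type $0$ have size
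$(1/2-o_P(1))n$, because $\phi\to0$.

The tie probabilities and the quantity $hg_i^Y-\omega\beta\bar S_i$ depend only on
the communities. So \eqref{eq:sem} holds with $\alpha=0$ and influence
$\omega\beta$. As $P_{ij}=(1+o(1))p_{ij}$, (A2) holds, and (A4) is clear. For two
communities with different baselines, $w_{aa}+w_{bb}-2w_{ab}\ge(2-o(1))\rho$. For
two with the same baseline, at least one lies in a club. Marking raises its
diagonal affinity by $\rho/4$, does not lower the other diagonal affinity, and
does not raise $w_{ab}$. So the contrast is at least $(1/4-o(1))\rho$, which
gives (A3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Call an event \emph{negligible} if its probability is smaller than every power of
$1/n$.

\underline{Step 1: Two layers.}
The law $H_{\omega,\ell}$ can be generated as follows. Draw the types, clubs and
signs. Given these, draw independently
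\begin{itemize}
\item $U_i=hg_i^Y+\epsilon_i$ for each $i$;
\item a graph $W$ with tie probabilities $2P_{ij}-\rho$;
\item a graph $W'$ with tie probabilities $\rho(1+v_iv_j/2)$ within each marked
club and $\rho$ elsewhere.
\end{itemize}
For each pair, copy $A_{ij}$ from $W$ or from $W'$ according to a fair coin. Then
set $Y_i=\omega\beta(S_i-\bar S_i)+U_i$. Only $W'$ depends on which clubs are
marked.

The map begins by drawing the types, clubs, signs, $U$ and $W$ itself. The prior
\eqref{eq:prior} can be sampled efficiently, since it depends only on the numbers
of nodes in the boundedly many cells $(y,g)$, and all such vectors of counts can
be enumerated.

Let $K$ be the set of nodes that are in club $\ell$ or in no club. For $i\in K$,
let $x_i\in\{0,1\}$ indicate membership in club $\ell$. Let $\mathcal D$ consist
of $K$, the clubs and signs outside $K$, $U$ and $W$. We aim to replace $x$ by a
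fresh draw from its conditional law, supported on the hidden nodes of the input.

\underline{Step 2: The conditional law of $x$.}
Let $g$ be the type of club $\ell$, so that $g_i=x_ig$ on $K$. Let
$\Lambda_{ij}(t)$ be the log-probability of the observed $W_{ij}$ when
$t_{ij}=t$. Up to an additive constant, the log-probability of $x$ given
$\mathcal D$ is
\[
\sum_{i<j}(\psi_{ij}+\Lambda_{ij})(t_{ij})
+\sum_{i\in K}x_i\Bigl(\log\frac{\nu_{\omega,y_i}(g)}{r\,\nu_{\omega,y_i}(0)}+hg^YU_i\Bigr).
\]
Each term involves at most two of the binary variables. So the expression equals
$b\cdot x+\frac12x^\top Jx$ plus a constant, where $J$ is symmetric with zero
diagonal, and $b$ and $J$ are computable from $\mathcal D$.

Since $2P_{ij}-\rho\asymp\rho$, near $t=0$ we have
$(\psi_{ij}+\Lambda_{ij})''=O(W_{ij}+\rho)$. The entry $J_{ij}$ is a mixed second
difference with steps $O(h/\sqrt d)$, so $J_{ij}=O(h^2(W_{ij}+\rho)/d)$. Outside a
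negligible event all degrees in $W$ are $O(d)$, and hence
\begin{equation}
\max_i\sum_j|J_{ij}|=O(h^2).
\label{eq:rows}
\end{equation}
To estimate $b_i$, expand its first differences about the realized values
$t_{ij}$, and use $\psi_{ij}'(t_{ij})=O(\rho h/\sqrt d)$. This gives
\[
b_i=\log\pi+hg^YU_i+\frac h{\sqrt d}\sum_{j\ne i}g^{y_j}\Lambda'_{ij}(t_{ij})+o(1).
\]
Given the types, the scores $\Lambda'_{ij}(t_{ij})$ are independent, centered and
bounded, with variance $O(\rho)$. By Bernstein's inequality and the Gaussian tail
bound, outside a negligible event both middle terms are $O(h\log n)$ for all $i$.
So $b_i=\log\pi+o(1)$ uniformly.

\underline{Step 3: Decoupling.}
Abort if some row sum in \eqref{eq:rows} exceeds $h/2$. Otherwise $\Sigma=J+hI$ is
positive definite, and we draw a Gaussian vector $\xi$ with mean $\Sigma x$ and
covariance $\Sigma$. As a function of $x$, its density is proportional to
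$\exp(\xi\cdot x-\frac12x^\top\Sigma x)$. This cancels the interaction $J$. Since
$x_i^2=x_i$, the $x_i$ are \emph{independent} given $(\mathcal D,\xi)$, with
success probabilities $q_i$ satisfying
\[
\logit q_i=b_i+\xi_i-h/2 .
\]
Outside a negligible event, $\max_i|\xi_i|=O(\sqrt h\log n)=o(1)$, and so every
$q_i=(1+o(1))\pi\le q$. Abort if some $q_i>q$.

\underline{Step 4: Inserting the input.}
Discard $x$ and the signs in $K$. Let $B$ be the input graph. Retain each
$i\in K$ independently with probability $q_i/q$, and retain no other node. Put
$W'_{ij}=B_{ij}$ if both ends are retained. Draw the other entries of $W'$
independently, with probability $\rho(1+v_iv_j/2)$ within each of the clubs
$1,\dots,\ell-1$, and with probability $\rho$ otherwise. Form $(A,Y)$ from $W$,
$W'$ and $U$ as in Step 1.

If $B\sim\ER(n,\rho)$, then $W'$ has the conditional law that it has under
$H_{\omega,\ell-1}$. If $B\sim\HC^*(n,q,\rho)$, let $x_i'$ indicate that $i$ is
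both retained and hidden in $B$. Given $(\mathcal D,\xi)$, the vector $x'$ has
the same law as $x$, and its nodes carry independent fair signs. Given $x'$ and
those signs, $W'$ has the law that it has under $H_{\omega,\ell}$ when club
$\ell$ is $\{i:x_i'=1\}$. In both cases the only error comes from aborting, which
is negligible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Put $t=n/N$ and $q=s/N$. Let $a_0$ and $a_1$ be the acceptance probabilities of
the given test under $\ER(n,\rho)$ and $\HC^*(n,q,\rho)$. For a graph $B$ on $N$
nodes and an ordered $n$-tuple $\mathbf i$ of distinct nodes, let
$f_{\mathbf i}(B)$ be the probability that the test accepts the induced subgraph.
Let $\bar f(B)$ be the average of $f_{\mathbf i}(B)$ over all such tuples.

Condition on $v$, taking $v=0$ under the null. The ties are then independent, and
$f_{\mathbf i}$ has an orthogonal (Hoeffding) decomposition
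$\sum_Ef_{\mathbf i,E}$ indexed by sets $E$ of pairs. A component with
$E\neq\emptyset$ vanishes unless the tuple contains every pair in $E$, which
happens for at most a fraction $t^2$ of the tuples. By Cauchy--Schwarz,
\begin{equation}
\Var(\bar f\mid v)=\sum_{E\ne\emptyset}\|\E_{\mathbf i}f_{\mathbf i,E}\|_2^2
\le t^2\,\E_{\mathbf i}\sum_{E\ne\emptyset}\|f_{\mathbf i,E}\|_2^2\le t^2 .
\label{eq:var}
\end{equation}

Under the null, $\E\bar f=a_0$. Under $\HC$, let $\bar v=s^{-1}\sum_iv_i$. With
probability tending to one, $s\bar v^2\le\log n$. The labels of a random tuple
are $n$ draws without replacement from an urn of $N$ balls in three colors. Their
law is within $3n/N$ in total variation of that of draws with replacement
\citep[Theorem 4]{DF}. The latter law has density $\prod_{i\le n}(1+\bar vv_i)$
with respect to the law of the labels under $\HC^*(n,q,\rho)$.

Reversing all the signs does not change the law of the graph, so we may average
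this density over $\pm\bar v$. The $\chi^2$ divergence of the average from the
law of the labels under $\HC^*(n,q,\rho)$ is
\[
\tfrac12\bigl[(1+q\bar v^2)^n+(1-q\bar v^2)^n\bigr]-1
\le\cosh(ts\bar v^2)-1=O(t^2\log^2n).
\]
Hence $\E[\bar f\mid v]=a_1+O(t\log n)$.

With \eqref{eq:var}, this shows that $\bar f(B)=a_0+o_P(\Delta)$ under the null
and $\bar f(B)=a_1+o_P(\Delta)$ under $\HC$. Estimate both $\bar f(B)$ and $a_0$
from $\lceil n/\Delta^2\rceil=n^{O(1)}$ independent trials. Report hidden
communities when the first estimate exceeds the second by $\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The class $\M(n,d,k)$ grows with $k$. We may therefore assume that
$\varepsilon<\theta/10$, and carry out the construction with
$k=\lceil d^{1/2+\varepsilon}\rceil$, or with
$k=\lceil n^{1+\varepsilon}/\sqrt d\rceil$ for the last claim. In both cases
$d^{1/2+\varepsilon}\le k\le n^{1-\varepsilon}$. By adding $\beta_0S_i$ to each
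$Y_i$ before running the test $T$, we may also assume that the hypotheses are $0$
and $\beta=\beta_1-\beta_0$.

Write $T_{\omega,\ell}$ for the probability that $T=1$ under $H_{\omega,\ell}$.
Lemma \ref{lem:class} and \eqref{eq:informative} give
$T_{1,m}-T_{0,m}\ge a-o(1)$. Lemma \ref{lem:mimic} gives $T_{1,0}-T_{0,0}=o(1)$.
Therefore
\[
\sum_{\ell=1}^m\bigl[(T_{1,\ell}-T_{1,\ell-1})-(T_{0,\ell}-T_{0,\ell-1})\bigr]\ge a-o(1).
\]

Set $N=nm\lceil\log^2n\rceil$, $s=\lceil2\pi N\rceil$ and $q=s/N$. Define a test
on $n$-node graphs $B$ as follows. Choose $\omega$ and $\ell$ uniformly, and
accept if $T(\Phi_{\omega,\ell}(B))=\omega$. By Lemma \ref{lem:embed}, its
acceptance probability under $\HC^*(n,q,\rho)$ exceeds that under $\ER(n,\rho)$
by at least
\[
\frac{a-o(1)}{2m}-\frac2{n^2}\ge\frac a{3m}=:\Delta .
\]
Since $(n\log n)/N=o(\Delta)$, Lemma \ref{lem:amplify} yields an efficient test
that distinguishes $\HC(N,s,\rho)$ from $\ER(N,\rho)$. Finally, by
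\eqref{eq:clubs},
\[
\frac{s^2}N\asymp\frac N{k^2}\asymp\frac{n\,d^{3\varepsilon/4}\log^2n}{k\sqrt d},
\qquad
\frac{s^2\rho}N\asymp\frac{d^{1/2+3\varepsilon/4}\log^2n}{k}.
\]
The second quantity is $O(d^{-\varepsilon/4}\log^2n)$. If
$k\ge n^{1+\varepsilon}/\sqrt d$, the first is $O(n^{-\varepsilon/4}\log^2n)$. As
$n\le N\le n^3$, both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is immediate from Theorem \ref{thm:main}. For (b), take a graph $G$ on
$N$ nodes and give every node an independent fair sign $v_i$. Draw ties $B_{ij}$
independently with probabilities $\rho\{1+v_iv_j(2G_{ij}-1)/2\}$. This sends
$\ER(N,1/2)$ to $\ER(N,\rho)$, and it sends the graph with a planted $s$-clique
to $\HC(N,s,\rho)$. Apply the last claim of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
As before, we may take $\beta_0=0$ and $k=20d$, with
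$\varepsilon<\min(1/10,1-\theta)$. Let $q=2\pi=(1+o(1))/(2d)$ and
$\rho'=\rho/(4(1-\rho))$. We bound the distance between $\HC^*(n,q,\rho)$ and
$\ER(n,\rho)$.

The event that more than $2nq$ nodes are hidden has probability
$\delta\le e^{-nq/3}$. Let $Z$ be the density, with respect to $\ER(n,\rho)$, of
the sub-probability law obtained from $\HC^*$ by discarding this event. Then
$\E Z=1-\delta$. For independent label vectors $v$ and $v'$, put $u_i=v_iv_i'$,
and let $D$ be the number of nonzero $u_i$. A direct calculation gives
\[
\E Z^2\le\E\Bigl[\mathbf 1\{D\le2nq\}\prod_{i<j}(1+\rho'u_iu_j)\Bigr].
\]
Average over the signs of $u$. The product becomes $\sum_E(\rho')^{|E|}$, where
$E$ ranges over the graphs on the support of $u$ whose degrees are all even.
Every such graph is an edge-disjoint union of cycles. Write
$(D)_l=D(D-1)\cdots(D-l+1)$. Since $D\rho'\le1/2$, the sum is at most
\[
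\prod_{\text{cycles }C}\bigl(1+(\rho')^{|C|}\bigr)
\le\exp\Bigl(\sum_{l\ge3}\frac{(D)_l(\rho')^l}{2l}\Bigr)\le1+(D)_3(\rho')^3 .
\]
Now $\E(D)_3\le(nq^2)^3$, so $\E(Z-1)^2\le(nq^2\rho')^3+2\delta=O(d^{-3})$. The
two graph laws are therefore at total variation distance $O(d^{-3/2})$. By Lemma
\ref{lem:embed} and the triangle inequality,
\[
\TV(H_{\omega,m},H_{\omega,0})=O(md^{-3/2})=O(d^{-1+3\varepsilon/4})=o(1).
\]
Lemma \ref{lem:mimic} now gives $\TV(H_{0,m},H_{1,m})\to0$. By Lemma
\ref{lem:class}, this rules out \eqref{eq:informative}.
\end{proof}

\end{document}
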